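# Near-Optimal Deterministic Graph Reconstruction with a Betweenness Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A betweenness query asks whether a node $m$ of a hidden graph lies on a shortest path between two nodes $a$ and $z$. Abrahamsen, Bodwin, Rotenberg and Stöckel gave a randomized algorithm that learns a connected, unweighted $n$-node graph of maximum degree $\Delta$ from $\tilde O(n^{3/2}\Delta^4)$ such queries.

We remove the randomness, reduce the dependence on $\Delta$, and determine the deterministic query complexity up to a factor $O(\log^3 n)$ for every $\Delta\ge3$. For connected, unweighted graphs of maximum degree at most $\Delta$, we prove:

1. A deterministic upper bound of $O((n^{3/2}\Delta^{1/2}+n\Delta^2)\log^3 n)$ queries, in polynomial time
2. A randomized upper bound of $\tilde O(n^{3/2}+n\Delta^2)$ queries
3. A deterministic lower bound of $\Omega(\min\{n^2,\ n^{3/2}\Delta^{1/2}+n\Delta^2\})$ queries

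For $n^{1/4}\le\Delta\le n^{1/2}$, the randomized bound is also optimal up to polylogarithmic factors, even among algorithms that may query distances.

**Keywords and phrases** graph reconstruction, betweenness oracle, deterministic query complexity

## 1 Introduction

### Background and Applications

In graph reconstruction, the nodes of a graph are known and its edges must be inferred from as few oracle calls as possible. The problem models tasks such as mapping a network or recovering an evolutionary tree from expensive measurements.

The standard oracle returns the distance between two nodes. Even connected graphs can require $\Omega(n^2)$ distance queries [10], so bounds are stated in terms of the maximum degree $\Delta$. Mathieu & Zhou [8] obtained $\tilde O(n^{3/2}\Delta^4)$ queries, and Kannan, Mathieu & Zhou [6] obtained $\tilde O(n^{3/2}\Delta^3)$. Buraczewski & Gawrychowski [3] recently reached $n^{4/3}(\Delta\log n)^{O(\log\log n)}$. All three algorithms are randomized.

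### The Betweenness Oracle

Abrahamsen, Bodwin, Rotenberg & Stöckel [1] introduced an oracle that reports only whether a node lies on a shortest path between two given nodes. Three distance queries answer one such query, so upper bounds for this oracle also hold for distances. Their theorem on degree-bounded graphs gives a Monte Carlo algorithm with $\tilde O(n^{3/2}\Delta^4)$ queries. It is the best published bound we know of for this oracle. The recursion of [3] needs distances whose shortest paths leave the current subproblem, and its authors point to this as an obstacle for betweenness queries.

Less is known without randomness. For arbitrary graphs, [1] gives a deterministic algorithm with $O(n^2)$ queries. For trees, where betweenness queries are called separator queries, Jagadish & Sen [5] gave a deterministic $O(\Delta n^{3/2}\log n)$ algorithm and an $\Omega(\Delta n)$ lower bound. Afshar & Goodrich [2] adapted their method to ancestor queries. Other restricted classes are treated in [1, 11]. We know of no published subquadratic deterministic betweenness algorithm for all connected graphs of maximum degree three.

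### Our Results

In all statements, the hidden graph is connected and unweighted, has $n$ nodes, and has maximum degree at most $\Delta$, where $3\le\Delta<n$. Our main result is:

▶ **Theorem.** *A deterministic polynomial-time algorithm reconstructs the hidden graph with $O((n^{3/2}\Delta^{1/2}+n\Delta^2)\log^3n)$ betweenness queries.*

The algorithms of [1, 6, 8] sample landmarks so that all Voronoi cells are small. We find landmarks by local search instead. The search can be slow when nodes are far from the landmarks, so at distance scale $R$ we tolerate candidate lists that are $R$ times too long. The loss is recovered on the long shortest paths, where only an $O(1/R)$ fraction of the nodes must be compared with such a list. Each comparison either shortens the list or exposes a ball with many nodes, whose center is a good new landmark.

With randomness, the leading term no longer depends on the degree:

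▶ **Theorem.** *A randomized algorithm reconstructs the hidden graph with high probability using $\tilde O(n^{3/2}+n\Delta^2)$ betweenness queries.*

Thus $\tilde O(n^{3/2})$ queries suffice up to $\Delta=n^{1/4}$. Both of our bounds are subquadratic for $\Delta\le n^{1/2-\varepsilon}$. The bounds of [1] and [6] become quadratic at $\Delta=n^{1/8}$ and $\Delta=n^{1/6}$, respectively.

Our last result shows that both terms of the deterministic bound are necessary:

▶ **Theorem.** *Every deterministic algorithm needs $\Omega(\min\{n^2,\ n^{3/2}\Delta^{1/2}+n\Delta^2\})$ betweenness queries in the worst case. For $\Delta\ge4$, every randomized algorithm with success probability $2/3$ needs $\Omega(\min\{n^2,n\Delta^2\})$ queries, even if it may also query distances.*

Together with the $O(n^2)$ algorithm of [1], this shows that the deterministic complexity of betweenness reconstruction is
$$\tilde\Theta\big(\min\{n^2,\ n^{3/2}\Delta^{1/2}+n\Delta^2\}\big).$$
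For $n^{1/4}\le\Delta\le n^{1/2}$, the randomized complexity is $\tilde\Theta(n\Delta^2)$ for both oracles. The $n\Delta^2$ lower bound is a simple instance of a known argument [10, 7], and we include it for completeness.

For constant $\Delta$ we do not lower the exponent $3/2$; the last theorem shows that no deterministic betweenness algorithm can. With randomness, distance queries and polylogarithmic $\Delta$, the bound of [3] is smaller than ours.

## 2 Terminology

The hidden graph is $G=(V,E)$, and algorithms are given $V$ and $\Delta$. We fix an arbitrary order on $V$. We write $d(u,v)$ for distance in $G$, $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. For a set $A$, $N[A]$ is the union of $N[a]$ over $a\in A$. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$.

▶ **Definition 1** (Betweenness). The query $\mathrm{bet}(a,m,z)$ is true iff $d(a,m)+d(m,z)=d(a,z)$.

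▶ **Definition 2** (Starshaped, [1]). A set $X\subseteq V$ is *starshaped* with *center* $x\in X$ if it contains all shortest paths from $x$ to its members.

▶ **Definition 3** (Shortest Path Tree). A *shortest path tree* of such a set is a spanning tree of $G[X]$ in which every path starting at $x$ is a shortest path of $G$.

▶ **Definition 4** (Row). The *row* of a node $w$ is the list of distances $d(w,v)$ for $v\in V$.

▶ **Definition 5** (Clusters). Given a nonempty set $A\subseteq V$ of *landmarks*, put $\rho(v)=\min_{a\in A}d(a,v)$. For $w\in V$ and $j\ge0$, let
$$C_j(w)=\{v\in V\mid d(w,v)<\rho(v)+j\}.$$

The set $C_0(w)$ is the cluster of Thorup & Zwick [12].

## 3 Measuring Distances

We begin with three ways to extract distances from the oracle.

▶ **Claim 6.** *Given an edge $xy$ and a node $v$, two queries determine $d(y,v)-d(x,v)$.*

**Proof.** The difference is $-1$ iff $\mathrm{bet}(x,y,v)$, and it is $1$ iff $\mathrm{bet}(y,x,v)$. Otherwise it is $0$. ◀

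▶ **Claim 7.** *Given a spanning tree of $G$, the row of any node $w$ can be learned with $2n$ queries.*

**Proof.** Apply Claim 6 with $v=w$ to each tree edge, and use $d(w,w)=0$. ◀

▶ **Claim 8** (Path Test). *Suppose we know a shortest path $p_0,\dots,p_\ell$ and the distance $d(p_0,v)$. Then $O(\log n)$ queries decide whether*
$$\ell+d(p_\ell,v)\le d(p_0,v)+1,$$
*and determine $d(p_\ell,v)$ if so. In particular, if $d(p_0,v)\ge\ell$, they decide whether $p_\ell v$ is an edge.*

**Proof.** Let $\sigma(i)=i+d(p_i,v)-d(p_0,v)$. This function is nondecreasing, and $\sigma(0)=0$. For $i\le j$, the query $\mathrm{bet}(p_i,p_j,v)$ is true iff $\sigma(i)=\sigma(j)$.

Find the last $i$ with $\sigma(i)=0$ by binary search. If $i=\ell$, we are done. Otherwise compute $\sigma(i+1)$ by Claim 6. Then $\sigma(\ell)=1$ iff $\sigma(i+1)=1$ and $\mathrm{bet}(p_{i+1},p_\ell,v)$ holds.

Finally, if $d(p_0,v)\ge\ell$ and $p_\ell v$ is an edge, then $\sigma(\ell)\le1$, so the test reports distance $1$. ◀

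We also need two facts about clusters. The second is the observation underlying the algorithm of Mathieu & Zhou [8].

▶ **Claim 9.**

*(a) If $w'\in N[w]$, then $C_j(w')\subseteq C_{j+1}(w)$. Every node of $C_{j+1}(w)\setminus\{w\}$ lies in $C_j(w')$ for some $w'\in N(w)$.*

*(b) Let $uv$ be an edge, and let $a,b,c$ be the first three nodes of a shortest path from $a$ to $u$, where $d(a,u)\le\rho(u)$. If $\rho(v)>\rho(u)$, then $v\in C_0(b)$. If $\rho(v)=\rho(u)$, then $v\in C_0(c)$.*

**Proof.** The first statement of (a) is the triangle inequality. For the second, take the first step from $w$ toward the node. Part (b) follows from $d(b,v)\le d(a,u)\le\rho(u)$ and $d(c,v)\le\rho(u)-1$. ◀

## 4 Reconstruction of Spanning Trees

In this section we prove:

▶ **Lemma 10.** *Given a starshaped set $X$ with center $x$, a deterministic algorithm learns a shortest path tree of $X$ with $O(|X|^{3/2}\Delta^{1/2})$ queries.*

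We split starshaped sets as in [1]. As in the tree algorithm of [5], we first spend queries on skipping long chains and then work from the top down.

Write $u\preceq v$ if $\mathrm{bet}(x,u,v)$ holds. This is a partial order. If $u\preceq z$, then $d(u,z)=d(x,z)-d(x,u)$, and hence
$$w\text{ lies on a shortest }u\text{–}z\text{ path}\iff u\preceq w\preceq z.\tag{1}$$
A maximal element of a set can be found in one pass, by replacing the current element whenever a larger one is met. Indeed, an element larger than the final one would have replaced the current element when it was met. Minimal elements are found in the same way.

A *piece* is a starshaped set $Y\subseteq X$ whose center $y$ satisfies $y\preceq z$ for all $z\in Y$. Its *size* is $|Y|-1$. The next claim is essentially Claims 17–20 of [1].

▶ **Claim 11.** *Let $Y$ be a piece with center $y$, let $v\in Y\setminus\{y\}$, and let $D=\{z\in Y\mid v\preceq z\}$. Then $D$ is a piece with center $v$, and both $Y\setminus D$ and $(Y\setminus D)\cup\{v\}$ are pieces with center $y$. Moreover:*

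*(a) Shortest path trees of $D$ and $(Y\setminus D)\cup\{v\}$ together form one of $Y$.*

*(b) If $v$ is minimal in $Y\setminus\{y\}$, then $yv$ is an edge. This edge and shortest path trees of $D$ and $Y\setminus D$ together form a shortest path tree of $Y$.*

**Proof.** The three sets are starshaped by (1) and transitivity. For $z\in D$, (1) gives $d(y,z)=d(y,v)+d(v,z)$, which proves (a). If $v$ is minimal, a shortest $y$–$v$ path has no interior node, and (b) follows in the same way. ◀

Replacing $Y$ by the two pieces in (a) is a *cut at $v$*. Finding a minimal $v$, recording the edge $yv$, and replacing $Y$ by the two pieces in (b) is a *child cut*. Either operation takes $O(|Y|)$ queries. A cut preserves the total size of the pieces, and a child cut lowers it by one.

In place of random samples we use a standard family of sets with small intersections, built from polynomials as in [4, 9]. For a prime $p$, an integer $1\le k\le p$ and $\alpha,\beta\in\mathbb F_p$, let
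$$J_{\alpha,\beta}=\{(t,\ \alpha t^2+\beta t+i)\mid t\in\mathbb F_p,\ 0\le i<k\}.$$

▶ **Claim 12.** *If $Q\subseteq\mathbb F_p^2$ and $|Q|\le p^2/16$, then at most $p/(2k)$ pairs $(\alpha,\beta)$ satisfy $|J_{\alpha,\beta}\cap Q|\ge kp/2$.*

**Proof.** Each set has $kp$ points. Sets with different indices share at most $2k^2$ points, because a nonzero polynomial of degree at most two has at most two roots. Suppose $j$ pairs satisfy the inequality, and let $\mu(z)$ count their sets that contain the point $z$. By Cauchy–Schwarz,
$$(jkp/2)^2\le|Q|\sum_z\mu(z)^2\le\frac{p^2}{16}\,(jkp+2j^2k^2).$$
This gives $2jk\le p$. ◀

**Proof of Lemma 10.** Let $m=|X|-1$. If $m\le\Delta$, then $m$ child cuts find the tree with $O(m^2)=O(m^{3/2}\Delta^{1/2})$ queries.

Otherwise choose a prime $p$ with $\sqrt m\le p\le2\sqrt m$, and put $k=\lceil\sqrt\Delta\rceil\le p$. Fix a map $\varphi:\mathbb F_p^2\to X\setminus\{x\}$ under which each node has at most four preimages. Give each $v\in X\setminus\{x\}$ its own pair $(\alpha,\beta)$, and call the corresponding set $J_v$. Query whether $v\preceq\varphi(z)$ for all $v$ and all $z\in J_v$. This takes $mkp=O(m^{3/2}\Delta^{1/2})$ queries.

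Start with the single piece $X$. Call a piece *large* if its size exceeds $63m/64$. There is never more than one large piece. A non-center node $v$ of the large piece $Y$ is *marked* if at least half of the points $z\in J_v$ satisfy both $\varphi(z)\in Y$ and $v\prec\varphi(z)$. While a large piece exists, cut it at a maximal marked node if it has a marked node, and make a child cut otherwise.

The large piece only shrinks, so an unmarked node never becomes marked. Hence all cuts at marked nodes come first. Consider one of them. If $D$ is large, then by maximality no marked node remains. Otherwise the large piece disappears or loses at least $kp/8$ in size. There are therefore at most $8m/(kp)+1$ such cuts.

Each center undergoes at most $\Delta$ child cuts. To count the centers, let $S$ be the set of non-center nodes of the last large piece, and let $Q$ be the set of points not mapped into $S$. Then $|Q|\le4m/64\le p^2/16$. Suppose a child cut makes $v$ the center of the large piece. Just before that cut, $v$ was unmarked, and all nodes of $S$ were in the piece and strictly above $v$. So more than half of $J_v$ lies in $Q$. By Claim 12, there are at most $p/(2k)$ such nodes $v$.

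The total number of operations is thus at most
$$\frac{8m}{kp}+1+\Delta\Big(\frac p{2k}+1\Big)=O(\sqrt{m\Delta}),$$
and each takes $O(m)$ queries.

Now recurse on the pieces, and combine the trees by Claim 11. The sizes $m_i$ of the pieces satisfy $\sum m_i^{3/2}\le\sqrt{63/64}\,m^{3/2}$. The costs of successive recursion levels therefore form a geometric series. ◀

## 5 Deterministic Reconstruction of Degree-Bounded Graphs

We now prove the main theorem.

▶ **Theorem 13.** *A deterministic polynomial-time algorithm learns any connected graph of maximum degree at most $\Delta$ with $O((n^{3/2}\Delta^{1/2}+n\Delta^2)\log^3n)$ betweenness queries.*

Put $K=\lceil\sqrt{n\Delta}\rceil+\Delta^2$, so that $n\Delta\le K^2$ and $\Delta^2\le K$. We first apply Lemma 10 to $V$, with an arbitrary center. From then on, each row costs $O(n)$ queries.

We maintain a growing set $A$ of landmarks. To *open* a node $a$ means to do the following:

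- Add $a$ to $A$, and learn the rows of all nodes of $N[a]$.
- For each $u$ with $d(a,u)\ge2$, store the lexicographically first pair $(b,c)$ such that $a,b,c$ begin a shortest path to $u$.

The rows determine $b$, and the queries $\mathrm{bet}(b,c,u)$ for $c\in N(b)$ then determine $c$. Opening a node thus costs $O(n\Delta)$ queries. We begin by opening an arbitrary node.

A pair of nodes is *decided* once it has been recorded as an edge or a non-edge. Whenever $A$ grows, we record all pairs with an endpoint in $N[A]$, and all pairs whose $\rho$-values differ by at least two. This needs no queries. The *level* of a pair $uv$ is $\min\{\rho(u),\rho(v)\}$. The theorem reduces to the following lemma.

▶ **Lemma 14.** *Let $R\ge2$ be a power of two, and suppose every undecided pair has level at most $R$. With $O(nK\log^2n)$ queries, we can reach a state in which every undecided pair has level at most $R/2$.*

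We call one application of this lemma a *round*. Fix a round, and put $T=RK$. An undecided pair is *active* if its level exceeds $R/2$. The set $F$ of active pairs only shrinks, and our goal is to empty it.

Let $W$ be the set of nodes with $\rho(v)\le R+1$ at the start of the round. It contains both endpoints of every undecided pair. For the rest of this section, $C_j(w)$ means $C_j(w)\cap W$, computed with the current landmarks. The potential
$$\Phi=\sum_{v\in W}\rho(v)$$
starts at no more than $(R+1)n$. Opening $w$ lowers it by at least $|C_0(w)|$.

As in [3], we only control the clusters of nodes close to the landmarks. We must also limit how much the sets $C_1(w)$ overlap. For each $\theta\in\{T,2T,4T,\dots\}$, we keep a set $S_\theta\subseteq A$, which is empty at the start of the round. Let $Z_\theta$ be the set of nodes of $W$ that have a nearest landmark in $S_\theta$.

We use two rules, for nodes $w\in N[A]$. The rows of these nodes are known, so checking the rules needs no queries.

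- **Rule 1.** If $|C_0(w)|\ge T$, open $w$.
- **Rule 2.** If $|C_1(w)\setminus Z_\theta|\ge\theta$, open $w$ unless it is already a landmark, and insert it into $S_\theta$. If now $|S_\theta|\ge2n/\theta$, empty $S_\theta$. Its members remain landmarks.

▶ **Claim 15.** *The rules are applied $O(n/K)$ times in a round, whatever other nodes are opened in between.*

**Proof.** Rule 1 lowers $\Phi$ by at least $T$, so it is applied at most $(R+1)n/T\le2n/K$ times.

Rule 2 requires $\theta\le n$. Fix such a $\theta$, and divide the round into periods that end when $S_\theta$ is emptied. A member $w$ of $S_\theta$ has $C_1(w)\subseteq Z_\theta$, so each insertion adds a new member. A period therefore has at most $\lceil2n/\theta\rceil\le3n/\theta$ insertions.

Each insertion brings at least $\theta$ nodes into $Z_\theta$. A completed period thus has at least $2n$ entries into $Z_\theta$. Since $|Z_\theta|\le n$, it has at least $n$ exits before the final emptying. Such an exit of a node $v$ happens only when $\rho(v)$ drops. Hence $\Phi$ falls by at least $n$ in each completed period, and there are at most $R+2$ periods. Summing over $\theta$ gives at most $6(R+2)n/T\le12n/K$ insertions. ◀

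Suppose now that neither rule applies. The *rank* of a landmark is the largest $\theta$ for which it belongs to $S_\theta$, or $T/2$ if there is none. Order the landmarks by decreasing rank, breaking ties by the order on $V$. The *home* of a node is the first of its nearest landmarks, and the rank of a node is the rank of its home. Every node of $Z_\theta$ has rank at least $\theta$.

Label each node $u\in V$ with $\rho(u)\ge2$ by $(a,b,c)$, where $a$ is its home and $(b,c)$ is the pair stored for $a$ and $u$. A *cell* is the set of all nodes with a given label, and its rank is the rank of $a$. The cells can be computed without queries.

▶ **Claim 16.** *A cell with label $(a,b,c)$ is starshaped with center $c$.*

**Proof.** Say that a path $a',b',c'$ with $a'\in A$ *leads to* $u$ if $d(c',u)=\rho(u)-2$. The label of $u$ is the lexicographically first path leading to it, with landmarks ordered as above.

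Let $u$ be in the cell, and let $w$ lie on a shortest $c$–$u$ path. Then $\rho(w)=\rho(u)-d(w,u)=2+d(c,w)$. So $a,b,c$ leads to $w$, and every path leading to $w$ also leads to $u$. The two labels are therefore equal. ◀

The *owner* of an active pair is its endpoint with smaller $\rho$-value. Ties go to the endpoint of larger rank, and remaining ties are broken by the order on $V$. An owner has $\rho$-value greater than $R/2\ge1$, so it lies in a cell. Let $F(P)$ be the set of active pairs whose owner lies in the cell $P$.

Define the *price* of a cell $P$ of rank $\theta$ by
$$\pi(P)=K|P|\log n+\begin{cases}\theta&\text{if }\theta\ge T,\\0&\text{if }\theta=T/2.\end{cases}$$
At most $\log n$ ranks $\theta\ge T$ occur. Each has fewer than $2n/\theta$ landmarks, and each landmark has at most $\Delta^2$ cells. Hence
$$\sum_P\pi(P)\le nK\log n+2n\Delta^2\log n\le\Pi:=3nK\log n.\tag{2}$$

The next two claims show how to process a cell at a cost proportional to its price.

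▶ **Claim 17.** *Let $P$ be a cell with label $(a,b,c)$. With $O(\min\{\pi(P),n\})$ queries, we can either verify that $|C_0(c)|\ge T$, or find a set $\Lambda$ of at most $2T$ nodes with the following property: if $uv\in F(P)$ is an edge with owner $u$, then $v\in\Lambda$.*

**Proof.** Let $\theta$ be the rank of $P$, and put $L=C_1(b)\setminus Z_{2\theta}$. Both $L$ and $C_0(b)$ are known from the row of $b$. Since no rule applies, $|L|<2\theta$ and $|C_0(b)|<T$.

Let $uv\in F(P)$ be an edge with owner $u$, and apply Claim 9. If $\rho(v)>\rho(u)$, then $v\in C_0(b)$. If $\rho(v)=\rho(u)$, then $v\in C_0(c)\subseteq C_1(b)$. In this second case $v$ has rank at most $\theta$, so $v\notin Z_{2\theta}$, and therefore $v\in L\cap C_0(c)$.

If $\theta=T/2$, take $\Lambda=C_0(b)\cup L$. Otherwise use Claim 6 on the edge $bc$ to compute $d(c,v)$ for all $v\in L$. This takes at most $4\theta\le4n$ queries and reveals $L\cap C_0(c)$. If this set has at least $T$ nodes, then $|C_0(c)|\ge T$. If not, take $\Lambda=C_0(b)\cup(L\cap C_0(c))$. ◀

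▶ **Claim 18.** *Given such a set $\Lambda$, we can make all pairs of $F(P)$ inactive by using $O(K|P|\log n)$ queries and opening some nodes. At most $n/K$ nodes are opened in this way during the whole round.*

**Proof.** By Claim 16 and Lemma 10, we can learn a shortest path tree of $P$ with $O(|P|^{3/2}\Delta^{1/2})=O(K|P|)$ queries. Prepending $a,b$ gives a known shortest path from $a$ to each node of $P$.

If $uv\in F(P)$ has owner $u$, then
$$d(a,v)\ge\rho(v)\ge\rho(u)=d(a,u).\tag{3}$$
The row of $a$ is known, so one path test (Claim 8) decides this pair.

If $R\le8$, test all pairs of $F(P)$ whose non-owner endpoint lies in $\Lambda$. There are at most $16K|P|$ of them, and the other pairs of $F(P)$ are non-edges.

Now let $R\ge16$, and put $h=R/8$. Choose a residue modulo $h$ that is taken by $\rho$ on at most $|P|/h$ nodes of $P$, and call these nodes *gates*. An owner $u$ has $\rho(u)>4h$. Its tree ancestors at distances $0,\dots,h-1$ therefore all lie in $P$, and exactly one of them is a gate. We call it the gate of $u$.

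For every gate $w$ and every $v\in\Lambda$, run the path test for $v$ on the path from $a$ to $w$. This determines
$$\Lambda_w=\{v\in\Lambda\mid d(a,w)+d(w,v)\le d(a,v)+1\ \text{ and }\ d(w,v)\le h\},$$
using at most $2T|P|/h=16K|P|$ tests.

Suppose $uv\in F(P)$ is an edge whose owner $u$ has gate $w$. Then $d(w,v)\le d(w,u)+1\le h$. By (3), also $d(a,w)+d(w,v)\le d(a,u)+1\le d(a,v)+1$. Thus $v\in\Lambda_w$.

Call $w$ *crowded* if $|\Lambda_w|>K$. For an owner whose gate is not crowded, at most $K$ further tests decide all the pairs it owns. After these tests, go through the crowded gates, and open each one whose current $\rho$-value exceeds $2h$. Every owner with a crowded gate now has $\rho$-value at most $3h<R/2$, so its pairs are inactive.

Each opened gate is at distance greater than $2h$ from all earlier landmarks. The balls of radius $h$ around the gates opened in this round are therefore disjoint. Each contains more than $K$ nodes, so there are at most $n/K$ of them. ◀

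It remains to choose the cells. We use greedy set cover on the unresolved pairs, a technique that [6] applies to graph verification.

**Proof of Lemma 14.** Repeat the following steps.

1. Apply the rules until neither applies. Stop if $F$ is empty.
2. Form the cells, and choose a cell $P$ maximizing $|F(P)|/\pi(P)$. Let $(a,b,c)$ be its label.
3. Apply Claim 17. If it reports $|C_0(c)|\ge T$, open $c$ and call the iteration a *failure*. Otherwise apply Claim 18 and call it a *success*.

A failure lowers $\Phi$ by at least $T$, so there are at most $2n/K$ failures. By Claims 15 and 18, the round opens $O(n/K)$ nodes in all. The failures and openings together cost $O(n^2\Delta/K)=O(nK)$ queries.

Apart from openings, a success costs $O(\pi(P))$ queries. By (2) and the choice of $P$, we have $|F(P)|\ge|F|\,\pi(P)/\Pi$. A success therefore multiplies $|F|$ by at most $e^{-\pi(P)/\Pi}$. Initially $|F|\le n^2$, so all successes but the last have total price at most $\Pi\ln n^2$. The last has price at most $\Pi$. The successes thus cost $O(\Pi\log n)=O(nK\log^2n)$ queries. ◀

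**Proof of Theorem 13.** Apply Lemma 14 with $R=2^{\lceil\log n\rceil},\dots,4,2$. Afterwards, any undecided pair would have level at most $1$. Such a pair has an endpoint in $N[A]$, so it is already decided. The total number of queries is $O(nK\log^3n)$. There are polynomially many steps, and each examines polynomially many nodes, pairs and cells. ◀

▶ **Remark.** The degree bound is used to count queries, and never for correctness. If $\Delta$ is unknown, one can double a guess whenever its query budget is exceeded, as in [1].

## 6 Randomized Reconstruction of Degree-Bounded Graphs

We next prove:

▶ **Theorem 19.** *A randomized algorithm learns any connected graph of maximum degree at most $\Delta$, with high probability, using $\tilde O(n^{3/2}+n\Delta^2)$ betweenness queries.*

Randomness enters only through two known results.

▶ **Lemma 20** ([1, Lemma 16]). *A randomized algorithm learns a shortest path tree of $G$, with high probability, using $\tilde O(n\Delta^2)$ betweenness queries.*

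▶ **Lemma 21** ([8, Lemma 2], in the form of [1, Lemma 23]). *Suppose any row can be learned with $f$ queries, and let $1\le s\le n$. With high probability, a randomized algorithm using $\tilde O(fs)$ queries finds a set $A$ of $O(s\log n)$ landmarks such that $|C_0(w)|=O(n/s)$ for all $w\in V$.*

**Proof of Theorem 19.** Learn a shortest path tree by Lemma 20. If $\Delta>\sqrt n$, learn all rows and stop. So assume $\Delta\le\sqrt n$. Any pair can now be tested for adjacency with $O(\log n)$ queries: apply Claim 8 to the tree path from the root to the endpoint nearer the root.

Apply Lemma 21 with $f=2n$ and $s=\sqrt n$, and learn the rows of the landmarks. From now on $A$ and $\rho$ stay fixed, and every cluster $C_0(w)$ has $O(\sqrt n)$ nodes. Put $U=V$, and repeat the following steps until $U$ is empty.

1. Choose $a\in A$ maximizing $|C_1(a)\cap U|$.
2. Learn the row of $a$. By Claim 6, compute $d(b,v)$ for all $b\in N(a)$ and $v\in C_2(a)\cap U$. By Claim 9(a), this reveals each set $C_1(b)\cap U$. If the largest is more than twice as large as $C_1(a)\cap U$, replace $a$ by the corresponding $b$ and repeat this step. Otherwise put $B=C_1(a)\cap U$.
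3. For each $b\in N(a)$, compute $d(b,v)$ for all $v\in C_1(a)$. This reveals $C_0(b)$.
4. Find all paths $a,b,c$ with $d(a,c)=2$, by querying $\mathrm{bet}(a,b,c)$. For each, compute $d(c,v)$ for all $v\in C_1(b)\cap U$. This reveals $C_0(c)\cap U$. For each $u\in B\setminus N[a]$, it also identifies such a path that begins a shortest path to $u$.
5. Test each $u\in B\setminus N[a]$ against $C_0(b)\cup(C_0(c)\cap U)$, where $a,b,c$ is its path. Test each $u\in B\cap N[a]$ against all nodes within distance two of $a$. Remove $B$ from $U$.

Let $uv$ be an edge with $\rho(u)\le\rho(v)$. If the values are equal, name the endpoints so that $u$ leaves $U$ no later than $v$. By Claim 9(b), or directly if $u\in N[a]$, the edge is found in the iteration that removes $u$.

Each iteration removes at least $|U|/|A|$ nodes, so there are $O(|A|\log n)=\tilde O(\sqrt n)$ iterations. Within an iteration, step 2 is executed at most $1+\log n$ times. By Claim 9(a) and $a\in C_1(a)$,
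$$|C_2(a)\cap U|\le(\Delta+1)\max_{b\in N[a]}|C_1(b)\cap U|.$$
In the last execution this maximum is at most $2|B|$. In the earlier executions the maxima at least double each time and are at most $|B|$. Step 2 therefore costs $O(n\log n+\Delta^2|B|)$ queries.

Claim 9(a) also gives $|C_1(a)|=O(\Delta\sqrt n)$, so step 3 costs $O(\Delta^2\sqrt n)$. Step 4 costs $O(\Delta^3+\Delta^2|B|)$, and step 5 costs $\tilde O(\Delta^3+\sqrt n\,|B|)$.

Since $\Delta\le\sqrt n$, an iteration costs $\tilde O\big(n+\Delta^2\sqrt n+(\Delta^2+\sqrt n)|B|\big)$ queries. The sets $B$ partition $V$, and summing over the iterations proves the theorem. ◀

## 7 Lower Bounds

Finally, we prove:

▶ **Theorem 22.** *Let $3\le\Delta<n$. Deterministic reconstruction of connected graphs of maximum degree at most $\Delta$ requires $\Omega(\min\{n^2,\ n^{3/2}\Delta^{1/2}+n\Delta^2\})$ betweenness queries. For $\Delta\ge4$, randomized reconstruction with success probability $2/3$ requires $\Omega(\min\{n^2,n\Delta^2\})$ queries, even if distance queries are allowed.*

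Throughout, $n$ exceeds a sufficiently large absolute constant. The second statement follows by hiding an edge that affects only one distance, an idea used by Reyzin & Srivastava [10] and Krivelevich & Zhukovskii [7].

▶ **Lemma 23.** *For $\Delta\ge4$, any algorithm with success probability $2/3$ needs $\Omega(\min\{n^2,n\Delta^2\})$ betweenness or distance queries in the worst case.*

**Proof.** Let $q=\min\{\lfloor\Delta/2\rfloor,\lfloor\sqrt n\rfloor\}\ge2$. Consider the graph on $\{1,\dots,q\}^2$ in which two nodes are adjacent when they agree in one coordinate. It has degree $2q-2$ and diameter two. Take $\lfloor n/q^2\rfloor$ copies and choose one *port* in each. Form $G_0$ by running a path through the ports and the leftover nodes.

Call a non-adjacent pair *special* if it lies within one copy and avoids the port. There are $M=\lfloor n/q^2\rfloor(q-1)^2(q^2-2)/2=\Omega(nq^2)$ special pairs. Adding a special pair $uv$ as an edge keeps all degrees at most $\Delta$. It changes no distance other than $d(u,v)$, since the copy has diameter two and can be left only through its port.

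Each query depends on the distances of at most three pairs. Suppose an algorithm always makes fewer than $M/9$ queries. On $G_0$, some special pair $uv$ is then involved in a query with probability less than $1/3$. On $G_0+uv$, the algorithm therefore outputs $G_0$ with probability greater than $1/3$, a contradiction. ◀

▶ **Lemma 24.** *For $3\le\Delta\le\sqrt n$, any deterministic algorithm needs $\Omega(n^{3/2}\Delta^{1/2})$ betweenness queries in the worst case.*

For a rooted tree $\mathcal T$ on $V$, let $G(\mathcal T)$ be obtained by adding an edge between every two siblings. Call $\mathcal T$ *admissible* if every node has at most $\Delta-1$ children, and every node with a sibling has at most one child. In that case $G(\mathcal T)$ has maximum degree at most $\Delta$.

▶ **Claim 25.** *For distinct nodes $a,m,z$ of $G(\mathcal T)$, the query $\mathrm{bet}(a,m,z)$ is true iff exactly one of $a,z$ is a descendant of $m$ in $\mathcal T$.*

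**Proof.** Removing $m$ separates its proper descendants from all other nodes, which proves one direction. Suppose instead that $a$ and $z$ are on the same side, and that a shortest $a$–$z$ path visits $m$. The two neighbors of $m$ on the path are then on that side too. But the neighbors of $m$ on either side form a clique, so the path could be shortened. ◀

A query with a repeated node has the same answer in every connected graph. Every other query can be answered by two *ancestor queries*, each asking whether a node $m$ is an ancestor of another node $v$. We describe an adversary for ancestor queries. Put
$$g=\lfloor\sqrt{n\Delta}/40\rfloor,\qquad\lambda=n/g,\qquad s=\lceil(\Delta-2)/2\rceil\ge\Delta/4.$$
Both $g$ and $\lambda$ tend to infinity with $n$.

The adversary grows a tree downward from a fixed root. The nodes not yet placed form the *pool*. One placed node, initially the root, is the *tip*. The adversary also keeps a graph $H$ on the pool, initially without edges, and deletes nodes from $H$ when it places them. It answers the query $(m,v)$ as follows:

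- If both nodes are placed, it answers according to the tree.
- If only $m$ is placed, it answers yes iff $m$ lies on the path from the root to the tip.
- If $m$ is in the pool, it answers no. If $v$ is also in the pool, it adds $mv$ to $H$.

A pool node is *heavy* if its degree in $H$ is at least $g$, and *light* otherwise. The *load* is the sum of the degrees of the heavy nodes. The adversary has two operations.

**Hanging a set $S$**, where $1\le|S|\le\lambda/25$. Choose $2|S|$ further light pool nodes, called *helpers*, with no $H$-edges among themselves or to $S$. Attach them as a path $h_1,\dots,h_{2|S|}$ below the tip. Make the $i$-th node of $S$ a child of $h_{2i}$.

**Advancing.** Choose four light nodes $y_1,\dots,y_4$ that are pairwise non-adjacent in $H$. Let $S$ consist of their $H$-neighbors and all heavy nodes. Reserve $S$ and the $y_i$, so that they are not used as helpers. Split $S$ into at most $s$ sets and hang each of them. Then attach the path $y_1,\dots,y_4$ below the tip, and make $y_4$ the new tip.

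Whenever the load reaches $n/100$, the adversary *cleans up*. If the tip has fewer than $\Delta-2-s$ children, it hangs the set of heavy nodes. Otherwise it advances. In both cases no heavy node remains. After the last query, it makes $t=\lceil g/(\Delta-2)\rceil$ *final advances*.

▶ **Claim 26.** *If at most $ng/200$ ancestor queries are made, all these operations can be carried out, and the pool always has at least $n/2$ nodes.*

**Proof.** A query raises the load by at most $2g$. So the load never exceeds $n/50$, and there are at most $\lambda/50$ heavy nodes.

Suppose the pool has at least $n/2$ nodes. The nodes $y_i$ can then be chosen greedily. Since $4g\le\lambda\Delta/400\le s\lambda/100$, the set $S$ of an advance has at most $\lambda/50+4g\le3s\lambda/100$ nodes. It therefore splits into at most $s$ sets of size at most $\lambda/25$.

Helpers can also be chosen greedily. The excluded nodes are:

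- the heavy nodes and their neighbors, at most $n/25$ in all;
- the closed neighborhoods of the light nodes of $S$ and of earlier helpers, at most $3|S|g\le3n/25$ in all;
- the reserved nodes, at most $\lambda/50+4g\le n/25$ in all.

These total at most $n/5$, so a helper is always available.

It remains to bound the number of placed nodes. Each cleanup deletes at least $n/200$ edges of $H$, so there are at most $g$ cleanups. One in every $\Delta-1-s=\lfloor\Delta/2\rfloor\ge\Delta/3$ cleanups is an advance. Including the final ones, there are at most $6g/\Delta+1$ advances. Heavy nodes and their helpers account for at most $3(g+1)\lambda/50$ placed nodes, and each advance places at most $12g$ others. Including the root, the total is at most
$$1+\frac{3(g+1)\lambda}{50}+\frac{72g^2}{\Delta}+12g<\frac n2 .$$
This count applies at every moment of the process, so the claim follows by induction. ◀

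**Proof of Lemma 24.** Run the algorithm against the adversary until it stops or has made $\lfloor ng/400\rfloor$ betweenness queries. Then make the final advances. All remaining pool nodes are light, so $H$ has a proper coloring with $g$ colors. Attach each color class as a path below the node $y_2$ of some final advance, with at most $\Delta-2$ classes below each such node. This completes a tree $\mathcal T$.

The tree is admissible. The only nodes with several children are tips, nodes $y_2$, and helpers $h_{2i}$, and none of these has a sibling. A tip has at most $(\Delta-2-s)+s+1=\Delta-1$ children. A node $y_2$ has at most $\Delta-1$, and a helper has at most two.

We check that $\mathcal T$ agrees with the answer to each query $(m,v)$.

- If $v$ was already placed, its ancestors never changed afterwards, so the answer is correct.
- If only $m$ was placed, then $v$ was later attached below the tip of that time. Its ancestors among the nodes placed by then are exactly the nodes on the path from the root to that tip.
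- If both were in the pool, then $mv$ stayed in $H$ until one of them was placed. For $m$ to be an ancestor of $v$, it must be a helper, a node $y_i$, or a member of a color class. A helper is non-adjacent in $H$ to everything hung with it. The $H$-neighbors of a node $y_i$ are hung below the previous tip, outside the subtree of $y_i$. A color class is independent in $H$. So $m$ is not an ancestor of $v$.

Since $n/2>g$, some color class has at least two nodes. Reversing its path gives a second admissible tree $\mathcal T'$ that agrees with all answers. The graphs $G(\mathcal T)$ and $G(\mathcal T')$ differ, because a different member of the class is adjacent to $y_2$. A correct algorithm therefore cannot stop at this point, and it makes $\Omega(ng)=\Omega(n^{3/2}\Delta^{1/2})$ queries on $G(\mathcal T)$. ◀

Theorem 22 follows from Lemmas 23 and 24. For $\Delta=3$ the term $n\Delta^2$ is dominated by $n^{3/2}$, and for $\Delta>\sqrt n$ Lemma 23 alone gives $\Omega(n^2)$.

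▶ **Remark.** Every block of $G(\mathcal T)$ is a clique, so its shortest paths are unique. Lemma 24 therefore holds for geodetic graphs. In particular, for constant $\Delta\ge3$, no deterministic algorithm matches the randomized $\tilde O(n\Delta^3)$ bound that [1] proves for these graphs.
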